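\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\sdc}{\partial^{C}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\diam}{diam}

\title{Optimality Conditions for Infinite Sums of Functions:\\
A Short Proof by Renorming}
\author{Claude}
\date{Autonomous unpublished manuscript}

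\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the fuzzy multiplier rule of Hantoute, Kruger
and L\'opez for infinite sums of lower semicontinuous functions. The set over
which a decoupled sum is minimized in the definition of uniform lower
semicontinuity is a ball of an equivalent norm on the product space. Applying
the Ekeland variational principle in this norm removes the need for penalty
functions. The rule for Clarke subdifferentials then follows from the
Hahn--Banach theorem, and the rule for Fr\'echet subdifferentials from a
classical property of Asplund spaces. The fuzzy sum rule and the ``quasi''
versions of both results are proved as well.
\end{abstract}

\section{Introduction}\label{S1}

\emph{Decoupling} gives each term of a sum $\sum_tf_t(x)$ its own variable. A
subgradient of the resulting function $\sum_tf_t(u_t)$ splits into subgradients
of the individual terms. To obtain an optimality condition in this way, one has
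to keep the points $u_t$ close to each other and to the reference point, and
show that the subgradients almost cancel.

For finitely many functions, the method goes back to Borwein and Ioffe
\cite{BorIof96}, Borwein and Zhu \cite{BorZhu96} and Lassonde \cite{Las01}, and
was refined by Fabian, Kruger and Mehlitz \cite{FabKruMeh24}; see also
\cite{BorZhu05,Las19}. Hantoute, Kruger and L\'opez \cite{HKL} carried it over
to arbitrary index sets. Their main result \cite[Theorem~3.1]{HKL} is a fuzzy
multiplier rule for a local minimum $\bx$ of an infinite sum, with
\emph{uniform lower semicontinuity} as the qualification condition. They apply
this theory to convex duality in \cite{HKL2}.

The established way of holding the variables together is penalization; see,
e.g., \cite{BorZhu05} and \cite[Section~7]{Las19}. The proof in \cite{HKL}
selects a finite set of indices $S$ and applies the Ekeland variational
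principle to
\[
\sum_{t\in S}f_t(u_t)+\gamma\diam\{u_t\}_{t\in S}
+\alpha\max_{t\in S}\|u_t-\bx\|^2 .
\]
The coefficients are tuned to localize the Ekeland point, the quadratic term is
removed by a slope estimate, and the diameter term is split off by sum rules
and subdifferentiated.

In this paper, we leave the decoupled sum as it is and change the norm. The
constraints $\|u_t-\bx\|\le\rho$ $(t\in S)$ and $\diam\{u_t\}_{t\in S}\le\eta$
describe the ball of radius $\rho$ about $(\bx,\ldots,\bx)$ in the norm
\begin{equation}\label{norm}
\tn{u}:=\max\Big\{\max_{t\in S}\|u_t\|,\;
\frac\rho\eta\max_{s,t\in S}\|u_s-u_t\|\Big\},
\qquad u=(u_t)_{t\in S}\in X^S.
\end{equation}
By uniform lower semicontinuity, the centre almost minimizes the decoupled sum
over this ball. Hence there is a subgradient of small dual norm at some point of
the ball. Since $\tn{(h,\ldots,h)}=\|h\|$, whatever $S$, $\rho$ and $\eta$ are,
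the components of this subgradient have a small sum.

The ingredients have a history. That an almost minimizer of one function has a
small subgradient nearby is the \emph{subdifferential variational principle};
see \cite[Theorem~2.28]{Mor06}. Product metrics depending on a parameter are
customary in metric regularity theory \cite{Iof17}. Closest in spirit is the
work of Cuong and Kruger \cite{CuoKru}, who unify generalized separation
theorems by using the Ekeland principle with general product norms. There, a
function measuring the distance to the diagonal is still minimized and
subdifferentiated. Our contribution is the use of \eqref{norm} in place of
penalization, which we have not seen in the literature.

Section~\ref{S2} recalls the definitions. Section~\ref{S3} contains the proof
of the multiplier rule, followed by the sum rule. The ``quasi'' versions are
treated in Section~\ref{S4}, and Section~\ref{S5} concludes. No result proved
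in \cite{HKL}, and no decoupling result for finite sums, is used.

\paragraph{Notation and preliminaries}
Throughout, $X$ is a real Banach space, $\B^*$ is the open unit ball of its dual
$X^*$, $B_\de(x)$ is the open ball with centre $x$ and radius $\de$, and
$\R_\infty:=\R\cup\{+\infty\}$. The space is \emph{Asplund} if all its separable
subspaces have separable duals. This property is preserved by finite products
and equivalent renormings \cite{Phe93}.

Let an extended-real-valued function $g$ be finite at $x$. Its \emph{Fr\'echet}
and \emph{Clarke subdifferentials} at $x$ are
\begin{align*}
\partial g(x)&:=\Big\{x^*\in X^*\;\Big|\;\liminf_{0\ne h\to0}
\frac{g(x+h)-g(x)-\langle x^*,h\rangle}{\|h\|}\ge0\Big\},\\
\sdc g(x)&:=\{x^*\in X^*\mid\langle x^*,h\rangle\le r
\ \text{ for all }(h,r)\in K_g(x)\}.
\end{align*}
Here $K_g(x)$ is the Clarke tangent cone to $\epi g$ at $z:=(x,g(x))$. It
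consists of those $w\in X\times\R$ for which, given any $z_k\to z$ in $\epi g$
and $\tau_k\downarrow0$, there are $w_k\to w$ with $z_k+\tau_kw_k\in\epi g$. It
is a convex cone containing $0$ (for additivity, apply the definition twice).
It is also the epigraph of Rockafellar's upper subderivative
\cite[Sections~2.4 and~2.9]{Cla83}, through which $\sdc$ is introduced in
\cite{HKL}.\footnote{The formula for the subderivative displayed in \cite{HKL}
uses a single radius in both limiting operations. This can only increase the
subderivative and enlarge the subdifferential, so the inclusions proved below
hold under that reading too.}
For convex $g$, both sets equal the subdifferential of convex analysis.

We quote two classical results.

\begin{lemma}[Ekeland variational principle \cite{Eke74}]\label{EVP}
Let $(D,d)$ be a complete metric space, $\varphi\colon D\to\R_\infty$ lower
semicontinuous, $\by\in D$, and $\sigma,\rho>0$. If
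$\varphi(\by)<\inf_D\varphi+\sigma\rho$, then there is a $\hat y\in D$ such that
$d(\hat y,\by)<\rho$, $\varphi(\hat y)\le\varphi(\by)$, and $\hat y$ minimizes
$\varphi+\sigma d(\cdot,\hat y)$ over $D$.
\end{lemma}

\begin{lemma}[Fabian \cite{Fab89}]\label{Fab}
Let $Y$ be an Asplund space, $\varphi\colon Y\to\R_\infty$ finite at $\hat y$
and lower semicontinuous near $\hat y$, and $\sigma>0$. If $\hat y$ is a local
minimum of $\varphi+\sigma\|\cdot-\hat y\|$, then, for any $\zeta>0$, there are
$y\in B_\zeta(\hat y)$ and $y^*\in\partial\varphi(y)$ with
$\varphi(y)<\varphi(\hat y)+\zeta$ and $\|y^*\|<\sigma+\zeta$.
\end{lemma}

Lemma~\ref{Fab} is the case of the conventional Lipschitzian fuzzy sum rule
\cite[Theorem~2.33]{Mor06} in which the Lipschitz term is a multiple of the
norm. It is needed only for the assertions about Asplund spaces.

\section{Uniform lower semicontinuity}\label{S2}

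The definitions in this section are those of \cite[Section~2]{HKL}. Let $T$ be a
nonempty set, and $f_t\colon X\to\R_\infty$ $(t\in T)$. The family $\F(T)$ of
finite subsets of $T$ is directed by inclusion. Limits as $S\uparrow T$ and the
phrase ``for all sufficiently large $S$'' refer to this order. The
\emph{upper sum} of the collection is
\begin{equation}\label{sum}
f(x):=\Big(\overline{\sum_{t\in T}}f_t\Big)(x)
:=\limsup_{S\uparrow T}\sum_{t\in S}f_t(x),\qquad x\in X.
\end{equation}
Its \emph{uniform infimum} over a set $U\subset X$ is
$\Lambda_U:=\liminf_{S\uparrow T}\Lambda_U(S)$, where
\begin{equation}\label{La}
\Lambda_U(S):=\sup_{\eta>0}\;\inf\Big\{\sum_{t\in S}f_t(u_t)\;\Big|\;
u_t\in U\ (t\in S),\ \diam\{u_t\}_{t\in S}\le\eta\Big\}.
\end{equation}

\begin{definition}\label{D2}
The collection $\{f_t\}_{t\in T}$ is
\begin{enumerate}
\item \emph{uniformly lower semicontinuous} on $U$ if $\inf_Uf\le\Lambda_U$;
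\item\label{D2.2} \emph{firmly uniformly lower semicontinuous} on $U$ if, for
any $\beta>0$ and all sufficiently large $S$, there is an $\eta>0$ such that,
whenever $u_t\in U\cap\dom f_t$ $(t\in S)$ and $\diam\{u_t\}_{t\in S}\le\eta$,
some $x\in U$ satisfies
\begin{equation}\label{firm}
\max_{t\in S}\|x-u_t\|<\beta\quad\text{and}\quad
f(x)<\sum_{t\in S}f_t(u_t)+\beta.
\end{equation}
\end{enumerate}
\end{definition}

Part \ref{D2.2} spells out the condition $\Theta_U(\{f_t\}_{t\in T})=0$ of
\cite{HKL}. Taking all $u_t$ equal in \eqref{La} shows that
$\Lambda_U\le\inf_Uf$. Thus, for $\bx\in U$, the inequality
\begin{equation}\label{umin}
f(\bx)\le\Lambda_U
\end{equation}
holds if and only if $\bx$ minimizes $f$ over $U$ and the collection is
uniformly lower semicontinuous on $U$.

\section{Optimality conditions}\label{S3}

The next statement is \cite[Theorem~3.1]{HKL}, with the assumptions of
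boundedness from below omitted.

\begin{theorem}\label{main}
Let $X$ be a Banach space, and the upper sum $f$ be finite at $\bx$. Suppose
that, for some $\de>0$, the point $\bx$ minimizes $f$ over $U:=B_\de(\bx)$, each
$f_t$ is lower semicontinuous on $U$, and $\{f_t\}_{t\in T}$ is uniformly lower
semicontinuous on $U$. Let $\eps>0$ and $S_0\in\F(T)$.
\begin{enumerate}
\item\label{main.1}
There are an $S\in\F(T)$ containing $S_0$ and points $x_t\in B_\eps(\bx)$
$(t\in S)$ such that
\[
\sum_{t\in S}\big(f_t(x_t)-f_t(\bx)\big)\le0
\quad\text{and}\quad
0\in\sum_{t\in S}\sdc f_t(x_t)+\eps\B^*.
\]
\item\label{main.2}
If $X$ is Asplund, there are an $S\in\F(T)$ containing $S_0$ and points
$x_t\in B_\eps(\bx)$ $(t\in S)$ such that
\[
\sum_{t\in S}\big(f_t(x_t)-f_t(\bx)\big)<\eps
\quad\text{and}\quad
0\in\sum_{t\in S}\partial f_t(x_t)+\eps\B^*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a $\rho\in(0,\min\{\eps,\de\})$. By \eqref{sum} and \eqref{umin}, all
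sufficiently large $S$ satisfy
\[
\sum_{t\in S}f_t(\bx)<f(\bx)+\eps\rho/4<\Lambda_U(S)+\eps\rho/2.
\]
Fix such a nonempty $S\supset S_0$. Set $Y:=X^S$, $\by:=(\bx,\ldots,\bx)$, and
$\varphi(u):=\sum_{t\in S}f_t(u_t)$ for $u\in Y$. By \eqref{La}, there is an
$\eta>0$ such that $\varphi(\by)<\inf_D\varphi+\eps\rho/2$, where
\[
D:=\big\{u\in Y\mid\|u_t-\bx\|\le\rho\ (t\in S),\
\diam\{u_t\}_{t\in S}\le\eta\big\}.
\]

Equip $Y$ with the norm \eqref{norm}. It is equivalent to the maximum norm, and
$D$ is its closed ball with centre $\by$ and radius $\rho$. Since
$\tn{(h,\ldots,h)}=\|h\|$ for all $h\in X$, the dual norm satisfies
\begin{equation}\label{dual}
\Big\|\sum_{t\in S}x_t^*\Big\|\le\tn{y^*}_*
\quad\text{for all }y^*=(x_t^*)_{t\in S}\in Y^*.
\end{equation}
Lemma~\ref{EVP} with $\sigma=\eps/2$ gives an \emph{interior} point $\hat y$ of
$D$ such that $\varphi(\hat y)\le\varphi(\by)$ and
\begin{equation}\label{ek}
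\varphi(u)-\varphi(\hat y)+\tfrac\eps2\tn{u-\hat y}\ge0
\quad\text{for all }u\in D.
\end{equation}

\ref{main.1} Let $(x_t)_{t\in S}:=\hat y$. These points lie in $B_\eps(\bx)$ and
satisfy the required inequality. Consider the convex cone
\[
K:=\Big\{\Big((h_t)_{t\in S},\sum_{t\in S}r_t\Big)\;\Big|\;
(h_t,r_t)\in K_{f_t}(x_t)\ (t\in S)\Big\}\subset Y\times\R.
\]
Let $(h,r)\in K$. By the definition of the tangent cone, for each $t\in S$ there
are $(h_t^k,r_t^k)\to(h_t,r_t)$ with $f_t(x_t+h_t^k/k)-f_t(x_t)\le r_t^k/k$.
Substitute $u_t:=x_t+h_t^k/k$ into \eqref{ek} for large $k$, multiply by $k$, and
let $k\to\infty$. This gives $r+\frac\eps2\tn h\ge0$. Consequently, the function
\[
q(v):=\inf_{(h,r)\in K}\big(r+\tfrac\eps2\tn{v-h}\big),\qquad v\in Y,
\]
satisfies $|q(v)|\le\frac\eps2\tn v$, and it is sublinear because $K$ is a convex
cone. By the Hahn--Banach theorem, there is a linear functional $y^*\le q$. Then
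$\tn{y^*}_*\le\eps/2$, and $\langle y^*,h\rangle\le q(h)\le r$ for all
$(h,r)\in K$. Writing $y^*=(x_t^*)_{t\in S}$ and taking all but one of the pairs
$(h_t,r_t)$ to be zero, we get $x_t^*\in\sdc f_t(x_t)$ for each $t\in S$. The
inclusion follows from \eqref{dual}.

\ref{main.2} The space $Y$ is Asplund. By \eqref{ek} and Lemma~\ref{Fab}, there
are $y=(x_t)_{t\in S}\in D$ and $y^*=(x_t^*)_{t\in S}\in\partial\varphi(y)$ with
$\varphi(y)<\varphi(\by)+\eps$ and $\tn{y^*}_*<\eps$. Varying one coordinate at
a time in the definition of $\partial\varphi(y)$, we get
$x_t^*\in\partial f_t(x_t)$ for each $t\in S$. The inclusion again follows from
\eqref{dual}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item
The proof shows that every sufficiently large $S$ can be used.
\item
The selection of $S$ and $\eta$ is essentially that of \cite{HKL}, and the
construction of $q$ is the usual sandwich argument of convex analysis. The
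penalty terms, their coefficients, the localization and slope estimates, and
the subdifferential of the diameter used in \cite{HKL} are all replaced by
\eqref{norm} and \eqref{dual}. The convex and Clarke sum rules and the formula
for the Clarke subdifferential of a separable sum are not needed either.
\item
The proof in \cite{HKL} quotes the full Lipschitzian fuzzy sum rule, which
contains Lemma~\ref{Fab}. Any proof of part \ref{main.2} has to quote or reprove
this lemma: it is the particular case of the pair
$\{\varphi,\sigma\|\cdot-\hat y\|\}$, for which \eqref{umin} is automatic
because the second function is Lipschitz continuous.
\item
The requirement $f(\bx)>-\infty$ is implicit in \cite{HKL}, where the proof
treats $f(\bx)$ as a real number. It cannot be dropped. If $X=\R$, $T=\N$ and
$f_t(x)=\arctan x-2$ for all $t$, then $f\equiv-\infty$, and both inclusions
fail for $\bx=0$, $\eps=1/2$ and $S_0\ne\emptyset$.
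\end{enumerate}
\end{remark}

The sum rule is deduced as in \cite{HKL}, by adjoining one Lipschitz function to
the collection. We verify \eqref{umin} for the enlarged collection directly.

\begin{theorem}\label{sumrule}
Let $X$ be a Banach space, the upper sum $f$ be finite at $\bx$, and
$x^*\in\partial f(\bx)$. Suppose that, for some $\de>0$, each $f_t$ is lower
semicontinuous on $B_\de(\bx)$, and $\{f_t\}_{t\in T}$ is firmly uniformly lower
semicontinuous on $B_\de(\bx)$. Then, for any $\eps>0$ and $S_0\in\F(T)$, there
are an $S\in\F(T)$ containing $S_0$ and points $x_t\in B_\eps(\bx)$ $(t\in S)$
such that
\[
\sum_{t\in S}\big(f_t(x_t)-f_t(\bx)\big)<\eps
\quad\text{and}\quad
x^*\in\sum_{t\in S}\sdc f_t(x_t)+\eps\B^*.
\]
If $X$ is Asplund or all $f_t$ are convex, the same holds with $\partial$ in
place of $\sdc$.
\end{theorem}

The last assertion is \cite[Theorem~3.2]{HKL}.

\begin{proof}
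Set $\sigma:=\eps/(\|x^*\|+2)$ and
$g(x):=\sigma\|x-\bx\|-\langle x^*,x-\bx\rangle$. This function is convex and
Lipschitz continuous with modulus $L:=\sigma+\|x^*\|$, and all its subgradients
are within distance $\sigma$ of $-x^*$. Since $x^*\in\partial f(\bx)$, there is
a $\rho\in(0,\de/2)$ such that $f+g\ge f(\bx)$ on $B_{2\rho}(\bx)$. Adjoin
$f_{t_0}:=g$ with $t_0\notin T$. The new upper sum is $f+g$, and $g(\bx)=0$.

Let $\beta\in(0,\rho)$. For a sufficiently large nonempty $S\in\F(T)$, take
$\eta\le\beta$ as in Definition~\ref{D2}\,\ref{D2.2}. Consider any points
$u_t\in B_\rho(\bx)\cap\dom f_t$ $(t\in S\cup\{t_0\})$ forming a set of diameter
at most $\eta$, and choose an $x$ satisfying \eqref{firm}. Then
$x\in B_{2\rho}(\bx)$ and $\|x-u_{t_0}\|<2\beta$. Hence,
\[
\sum_{t\in S}f_t(u_t)+g(u_{t_0})\ge f(x)+g(x)-(1+2L)\beta
\ge f(\bx)-(1+2L)\beta.
\]
As $\beta$ is arbitrary, the enlarged collection satisfies \eqref{umin} with
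$U=B_\rho(\bx)$.

Apply Theorem~\ref{main}\,\ref{main.1} with $\sigma$ and $S_0\cup\{t_0\}$ in
place of $\eps$ and $S_0$. We obtain an $S\in\F(T)$ containing $S_0$ and points
$x_t\in B_\sigma(\bx)$ $(t\in S\cup\{t_0\})$ with
\[
\sum_{t\in S}\big(f_t(x_t)-f_t(\bx)\big)<\sigma-g(x_{t_0})
\le\sigma(1+\|x^*\|)<\eps,
\qquad
x^*\in\sum_{t\in S}\sdc f_t(x_t)+2\sigma\B^*.
\]
Since $2\sigma\le\eps$, the first assertion follows. If $X$ is Asplund,
Theorem~\ref{main}\,\ref{main.2} gives the same relations with $\partial$. If
the functions are convex, then $\sdc f_t=\partial f_t$.
\end{proof}

\section{Quasiuniform lower semicontinuity}\label{S4}

The weaker properties in \cite[Section~4]{HKL}, which originate in
\cite{FabKruMeh24}, test the collection only away from the boundary of $U$. A
set $V$ is an \emph{essentially interior} subset of $U$ if
$\bigcup_{x\in V}B_r(x)\subset U$ for some $r>0$.

\begin{definition}
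The collection $\{f_t\}_{t\in T}$ is
\begin{enumerate}
\item \emph{quasiuniformly lower semicontinuous} on $U$ if $\inf_Uf\le\Lambda_V$
for every essentially interior subset $V$ of $U$;
\item \emph{firmly quasiuniformly lower semicontinuous} on $U$ if, for every
such $V$, the condition in Definition~\ref{D2}\,\ref{D2.2} holds with the points
$u_t$ restricted to $V\cap\dom f_t$.
\end{enumerate}
\end{definition}

The next statement covers \cite[Theorems~4.1 and~4.2]{HKL}.

\begin{theorem}
In Theorems~\ref{main} and~\ref{sumrule}, the word ``uniformly'' can be replaced
by ``quasiuniformly''.
\end{theorem}

\begin{proof}
Every ball $B_\rho(\bx)$ with $0<\rho<\de$ is essentially interior to
$B_\de(\bx)$. In the case of Theorem~\ref{main}, inequality \eqref{umin}
therefore holds with $U=B_{\de/2}(\bx)$, and the theorem applies with $\de/2$ in
place of $\de$. The proof of Theorem~\ref{sumrule} uses
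Definition~\ref{D2}\,\ref{D2.2} only for points $u_t\in B_\rho(\bx)$ with a
fixed $\rho<\de/2$, so it needs no change.
\end{proof}

\section{Conclusions}\label{S5}

In the norm \eqref{norm}, the multiplier rule of \cite{HKL} becomes a statement
about one function which is almost minimized at the centre of a ball. Once the
finite set of indices is selected, the proof involves just two auxiliary
numbers, the radius $\rho$ and the width $\eta$. The Clarke version rests on the
Ekeland variational principle and the Hahn--Banach theorem alone. The Fr\'echet
version uses Fabian's lemma in place of the latter. The sum rule and the
``quasi'' statements follow without further tools.

\begin{thebibliography}{99}
\small

\bibitem{BorIof96}
Borwein, J.M., Ioffe, A.: Proximal analysis in smooth spaces.
Set-Valued Anal. \textbf{4}, 1--24 (1996)

\bibitem{BorZhu96}
Borwein, J.M., Zhu, Q.J.: Viscosity solutions and viscosity subderivatives in
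smooth Banach spaces with applications to metric regularity.
SIAM J. Control Optim. \textbf{34}, 1568--1591 (1996)

\bibitem{BorZhu05}
Borwein, J.M., Zhu, Q.J.: Techniques of Variational Analysis.
Springer, New York (2005)

\bibitem{Cla83}
Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

\bibitem{CuoKru}
Cuong, N.D., Kruger, A.Y.: Generalized separation of collections of sets.
arXiv:2412.05336

\bibitem{Eke74}
Ekeland, I.: On the variational principle.
J. Math. Anal. Appl. \textbf{47}, 324--353 (1974)

\bibitem{Fab89}
Fabian, M.: Subdifferentiability and trustworthiness in the light of a new
variational principle of Borwein and Preiss.
Acta Univ. Carolin. Math. Phys. \textbf{30}(2), 51--56 (1989)

\bibitem{FabKruMeh24}
Fabian, M., Kruger, A.Y., Mehlitz, P.: Fuzzy multiplier, sum and intersection
rules in non-Lipschitzian settings: decoupling approach revisited.
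J. Math. Anal. Appl. \textbf{532}, 127985 (2024)

\bibitem{HKL}
Hantoute, A., Kruger, A.Y., L\'opez, M.A.: Optimality conditions and
subdifferential calculus for infinite sums of functions. arXiv:2409.00573

\bibitem{HKL2}
Hantoute, A., Kruger, A.Y., L\'opez, M.A.: Strong duality in infinite convex
optimization. arXiv:2507.04217

\bibitem{Iof17}
Ioffe, A.D.: Variational Analysis of Regular Mappings. Theory and Applications.
Springer, Cham (2017)

\bibitem{Las01}
Lassonde, M.: First-order rules for nonsmooth constrained optimization.
Nonlinear Anal. \textbf{44}, 1031--1056 (2001)

\bibitem{Las19}
Lassonde, M.: Subdifferential stability and subdifferential sum rules.
arXiv:1812.11464

\bibitem{Mor06}
Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation.
I: Basic Theory. Springer, Berlin (2006)

\bibitem{Phe93}
Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability,
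2nd edn. Lecture Notes in Mathematics, vol.~1364. Springer, Berlin (1993)

\end{thebibliography}
\end{document}
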